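# The cost of discarding the least promising point in subspace inertial methods for monotone equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Subspace inertial projection methods for monotone equations store $m$ iterates, extrapolate along their differences, and make room for each new iterate by deleting the stored point of largest residual norm. We determine how much the dimension $m$ can gain in the worst case. We consider Lipschitz monotone mappings, a fixed and sufficiently small initial trial step, and normalized descent directions bounded by a multiple of the residual. The positive and negative inertial weights have total size at most $e_+$ and $e_-$, where $e_++e_-<1$. For small $\varepsilon$, every such method needs $\Omega(\varepsilon^{-1}+m^{-1}\varepsilon^{-2})$ iterations on a linear equation in the plane, however it adapts its weights and directions. If $e_->0$, an explicit rule that steps back toward the best stored point attains this bound, and its iterates converge. Hence these methods reach the order $\varepsilon^{-1}$ exactly when $m=\Omega(\varepsilon^{-1})$, although two stored points suffice if the initial point is never deleted.

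**KEYWORDS**
Monotone equations; derivative-free projection method; subspace inertia; anchoring; worst-case complexity

## 1. Introduction

We study derivative-free methods for the equation

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous. A point $x$ is an $\varepsilon$-approximate solution if its Euclidean residual norm $\|F(x)\|$ is at most $\varepsilon$.

The scheme of Solodov and Svaiter [2] uses a line search to find a hyperplane that separates the current point from the solutions, and then projects onto it. It needs only values of $F$ when combined with derivative-free directions [3]. Inertial methods first extrapolate along one previous step [4] or several [5].

Kimiaei, Ibrahim and Ghaderi [1] added a selection rule to this idea. Their algorithm `SILSA` stores $m$ points, and each new iterate overwrites the *least promising* one, which has the largest residual norm. The rule is meant to speed up convergence. However, the $\mathcal O(\varepsilon^{-2})$ bound stated under additional assumptions in [1, Theorem 4.5] does not improve as $m$ grows. The same order is proved in [6] for projection methods with subspace directions. For Anderson acceleration of projection methods, [7] proves global convergence, with rates under an error bound or strong monotonicity.

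Other methods are faster. Anchoring at the initial point, which goes back to Halpern [8], gives the optimal order $\varepsilon^{-1}$ [9], and so does momentum with a residual correction [10]. On the negative side, stationary linear multi-step methods cannot improve on the last-iterate rate $k^{-1/2}$ [11]. That result does not cover adaptive weights or a memory selected by residuals. The length of the memory has recently been studied for convex minimization [12] and for Anderson acceleration [13].

This leaves a question that, to our knowledge, has not been asked. *If the least promising point is always discarded, how much can a subspace of dimension $m$ accelerate the projection method?*

### 1.1. Contribution

We answer the question for the *admissible methods* of Section 2. They use the line search condition, projection and deletion rule of [1], with a fixed, sufficiently small initial trial step $\delta$. Their directions and weights are arbitrary, subject to conditions (2) and (6) below. Let $D$ bound the initial distance to a solution, and put $\Lambda:=D/(\delta\varepsilon)$. If negative weights are allowed, then for large $\Lambda$ the best worst-case number of iterations is

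$$\Theta\Big(\Lambda+\frac{\Lambda^2}{m}\Big),$$

with constants independent of $m$ and $\varepsilon$.

- Theorem 4.7 gives the upper bound, in every dimension $n$. It improves the order $\varepsilon^{-2}$ of [1,6] by a factor proportional to $m$, until the optimal order is reached. The iterates also converge, with no summability condition on the inertial terms (Theorem 4.6).
- Theorem 4.8 gives the lower bound. It holds even if the weights and directions are chosen with full knowledge of $F$.
- Corollary 4.9 identifies deletion as the obstacle. Deleting the oldest point gives the same order, while keeping $x_0$ gives $\mathcal O(\Lambda)$ with $m=2$.

Several ingredients come from earlier work: negative momentum [14], restarted and moving anchors [15,16], the view of anchoring as Tikhonov regularization [17], the view of the projection as an inexact proximal step [18], and rotations as hard examples [19].

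The new difficulty in the upper bound is that the residual norms, which we do not control, decide which points remain available. The best point may stay fixed for a long time or may change constantly. Moreover, the bound on the weights does not let us solve a regularized subproblem accurately before the anchor changes.

### 1.2. Organization of the paper

Section 2 defines the class of methods, and Section 3 gives the new inertial rule. Section 4 contains auxiliary estimates, global convergence and the complexity bounds, in that order. Section 5 concludes.

## 2. Preliminaries

Fix parameters $\delta,\sigma>0$, $r\in(0,1)$ and $\Gamma\ge1$, and an integer $m\ge2$. We assume throughout:

**(A1)** $F$ is $L$-Lipschitz, and $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$.

**(A2)** There is a solution $x^*$ of (1) with $\|x_0-x^*\|\le D$.

**(A3)** $5\Gamma^2\delta L\le1$.

### 2.1. Line search and projection

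At the inertial point $w_k$, choose any direction $d_k$ with

$$F(w_k)^Td_k=-\|F(w_k)\|^2,\qquad \|d_k\|\le\Gamma\|F(w_k)\|. \tag{2}$$

One example is $-F(w_k)$. Another is the spectral direction of [1], after rescaling and, if necessary, shortening its component orthogonal to $F(w_k)$.

Let $\alpha_k$ be the largest $\alpha\in\{\delta,\delta r,\delta r^2,\dots\}$ such that

$$-F(w_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(w_k+\alpha d_k)\|\,\|d_k\|^2. \tag{3}$$

Then set

$$z_k:=w_k+\alpha_kd_k,\quad \mu_k:=\frac{F(z_k)^T(w_k-z_k)}{\|F(z_k)\|^2},\quad s_k:=\mu_kF(z_k),\quad x_{k+1}:=w_k-s_k. \tag{4}$$

Multiplying $F$, $d_k$, $L$ and $\varepsilon$ by $\delta$, and dividing the step sizes by $\delta$, changes no iterate. **From now on we therefore take $\delta=1$.** Then $\Lambda=D/\varepsilon$ and $\ell:=\Gamma^2L\le1/5$.

**Proposition 2.1.** *Let $F(w_k)\neq0$, and let $\bar x$ be any solution. Then:*

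**(i)** *Condition (3) holds for every $\alpha\in(0,1]$ with $\sigma\ell\alpha\|w_k-\bar x\|\le2/3$.*

**(ii)** *$|\mu_k/\alpha_k-1|\le3\ell$ and $1/2\le\mu_k/\alpha_k\le2$.*

**(iii)** *$s_k^T(z_k-x_{k+1})=0$, $\ \|z_k-x_{k+1}\|\le\frac52\Gamma\|s_k\|$, and $\|x_{k+1}-\bar x\|\le\|w_k-\bar x\|$.*

**(iv)** *$\|F(x_{k+1})\|\le2\|F(z_k)\|\le3\|F(w_k)\|$.*

**Proof.** Put $f=F(w_k)$ and $g=F(w_k+\alpha d_k)$, with $0<\alpha\le1$. By (A1) and (2),

$$\|g-f\|\le\ell\|f\|,\qquad (1-\ell)\|f\|^2\le-g^Td_k\le\|f\|^2.$$

The right side of (3) is at most $\sigma\alpha(1+\ell)\ell\|w_k-\bar x\|\,\|f\|^2$. Since $(1-\ell)/(1+\ell)\ge2/3$, this gives (i). The same estimates give

$$(1-\ell)(1+\ell)^{-2}\le\mu_k/\alpha_k\le(1-\ell)^{-2},$$

which implies (ii).

The orthogonality in (iii) follows from (4). Hence

$$\|z_k-x_{k+1}\|\le\|z_k-w_k\|\le\alpha_k\Gamma\|f\|\le\tfrac52\Gamma\|s_k\|.$$

Monotonicity gives $s_k^T(x_{k+1}-\bar x)=s_k^T(z_k-\bar x)\ge0$, which proves the last part of (iii). Finally, (iv) follows from $L\|z_k-x_{k+1}\|\le\|F(z_k)\|\le\frac65\|f\|$. □

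### 2.2. Least and most promising points

Rank the iterates by residual norm, breaking ties in favor of the later one. The worst stored iterate is the `LP` (least promising) point, and the best is the `MP` (most promising) point.

The stored iterates are the columns of a matrix $X^k$, in chronological order, with $X^0=(x_0)$. To obtain $X^{k+1}$, delete the `LP` point of $X^k$ if $X^k$ has $m$ columns, and then append $x_{k+1}$.

### 2.3. Inertial step

Fix $e_+,e_-\ge0$ with $\chi:=1-e_+-e_->0$. The inertial point is

$$w_k:=x_k+\sum_j b_{k,j}\,(X^k_{:j+1}-X^k_{:j}), \tag{5}$$

where the sum runs over consecutive columns and the real weights satisfy

$$\sum_j\max\{b_{k,j},0\}\le e_+,\qquad \sum_j\max\{-b_{k,j},0\}\le e_-. \tag{6}$$

An *admissible method* is any way of choosing directions and weights subject to (2) and (6). The weights of [1] are $b_{k,j}=e_k\lambda_j$, with $0\le e_k\le e_{\max}$ and positive $\lambda_j$ summing to one. That paper orders the columns by storage position, which we discuss in Remark 4.10.

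### 2.4. Complexity bound

Let $N$ be the first index $k$ for which $x_k$, $w_k$ or $z_k$ is an $\varepsilon$-approximate solution, with $N=\infty$ if there is none. The method stops at that point.

## 3. Anchoring at the most promising point

### 3.1. New subspace inertial point

Assume $e_->0$, and put

$$p:=m-1,\qquad K:=\max\{2/e_-,\,640\Gamma^2\}.$$

We step back from the new iterate toward a stored point $a_k$, called the *anchor*:

$$w_{k+1}:=x_{k+1}-\frac{\mu_k}{\gamma_k+\mu_k}(x_{k+1}-a_k). \tag{7}$$

Initially $a_0=x_0$ and $\gamma_0=K$. For $k\ge1$ we apply (R0), except where (R1) or (R2) overrides it.

**(R0) Default.** Set $a_k=a_{k-1}$ and $\gamma_k=\gamma_{k-1}+\mu_{k-1}/30$.

**(R1) Start-up.** Let $k_0=0$. As long as $k_i<p$, let $l_i=\lfloor\gamma_{k_i}/K\rfloor$ and $k_{i+1}=k_i+l_i$. If $k=k_i<p$, set $a_k=x_k$.

**(R2) Reset.** Suppose that $k=p$, or that $k\in\{2p,3p,\dots\}$ and the `MP` point of $X^k$ is not $a_{k-1}$. Then let $a_k$ be the `MP` point of $X^k$, and set $\gamma_k=Kp$.

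Once the subspace is full, the anchor is thus reconsidered every $m-1$ iterations. Its pull weakens for as long as it remains the best point.

### 3.2. The algorithm

> **Algorithm 1** `MPA`, *most promising anchor method*
>
> **S0** (initialization) Set $X^0=(x_0)$, $w_0=a_0=x_0$ and $\gamma_0=K$.
>
> For $k=0,1,2,\dots$, until an $\varepsilon$-approximate solution is found:
>
> **S1** (line search) Choose $d_k$ satisfying (2), and find $\alpha_k$ and $z_k$.
>
> **S2** (projection) Compute $\mu_k$ and $x_{k+1}$ by (4).
>
> **S3** (subspace update) Form $X^{k+1}$ as in Section 2.2.
>
> **S4** (inertial point) Compute $w_{k+1}$ by (7).
>
> **S5** (anchor update) Determine $a_{k+1}$ and $\gamma_{k+1}$ by (R0)–(R2).

The algorithm does not use $D$, and it uses $\varepsilon$ only to stop.

**Lemma 3.1.** *`MPA` is admissible. At a reset $k>p$, the new anchor is one of $x_{k-p+1},\dots,x_k$.*

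**Proof.** The `MP` point is never deleted, so the `MP` point of $X^k$ is the best of $x_0,\dots,x_k$. For every $j\ge1$, the anchor $a_{jp}$ is the `MP` point of $X^{jp}$. These two facts give the second assertion.

We claim that $a_k$ is a column of $X^{k+1}$, at most $\gamma_k/K$ positions before $x_{k+1}$. For $k<p$ nothing has been deleted, and the claim follows from (R1).

Now let $jp\le k<(j+1)p$ with $j\ge1$. For $0\le i\le p-1$, the matrix $X^{jp+i}$ still contains at least $m-i\ge2$ columns of $X^{jp}$. The best of these is therefore not deleted next. Hence $a_k=a_{jp}$ belongs to $X^{k+1}$, and the claim follows from $\gamma_k\ge Kp$.

Thus $x_{k+1}-a_k$ is a sum of at most $\gamma_k/K$ consecutive differences. Since $\mu_k\le2$, formula (7) has the form (5), with nonpositive weights of total size at most $2/K\le e_-$. □

## 4. Convergence analysis and complexity

Up to and including Theorem 4.7, all sequences are generated by `MPA`. By (7) and Proposition 2.1(iii), the points $x_k$, $w_k$ and $a_k$ stay within distance $D$ of $x^*$. Parts (i) and (ii) of that proposition then give

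$$\underline\mu:=\tfrac12\min\{1,\,3r/(\sigma D)\}\le\mu_k\le2.$$

In particular, $\|s_k\|\ge\underline\mu\varepsilon$ for $k<N$, and the default increment of $\gamma_k$ lies in $[\underline\mu/30,1]$. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $K$ and $\underline\mu$.

### 4.1. Some auxiliary results

Write

$$t_k:=\frac{\mu_k}{\gamma_k}\le\frac1{320},\qquad \tau:=\frac{\underline\mu}{3K},\qquad R_k:=\|w_{k+1}-a_k\|,\qquad P_k:=\|w_k-x^*\|^2.$$

Then (7) reads

$$(1+t_k)(w_{k+1}-a_k)=x_{k+1}-a_k=w_k-a_k-s_k. \tag{8}$$

For $\gamma\ge K$, we measure progress on the regularized equation $\gamma F(u)+u-a=0$ by

$$Q(w,a,\gamma):=\min_{u}\Big\{\|\gamma F(u)+u-a\|^2+\frac\gamma K\|w-u\|^2\Big\},\qquad q:=\sqrt Q.$$

The minimum exists by continuity and coercivity. Evaluating the residual at a nearby point $u$ lets this quantity absorb the errors caused by the direction $d_k$.

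**Lemma 4.1.** *For $\gamma\ge K$:*

**(i)** *$q(w,a',\gamma)\le q(w,a,\gamma)+\|a-a'\|$.*

**(ii)** *If $\zeta\ge0$, then $q(w,a,(1+\zeta)\gamma)\le(1+2\zeta)q(w,a,\gamma)+\zeta\|w-a\|$.*

**(iii)** *If $K\le\gamma'\le\gamma$, then $q(w,a,\gamma')\le q(w,a,\gamma)+\|w-a\|$.*

**Proof.** Let $u$ attain $Q(w,a,\gamma)$, and put $v=\gamma F(u)+u-a$ and $y=w-u$. Then $q$ is the norm of the pair $(v,\sqrt{\gamma/K}\,y)$, and $\|y\|\le q$. We use the same $u$ for the new parameters.

Part (i) is the triangle inequality. For the other parts, note that

$$\kappa\gamma F(u)+u-a=\kappa v-(1-\kappa)y+(1-\kappa)(w-a).$$

If $\kappa=1+\zeta$, the pair $(\kappa v,\sqrt{\kappa\gamma/K}\,y)$ has norm at most $\kappa q$, which gives (ii). If $\kappa=\gamma'/\gamma\le1$, convexity gives

$$\|\kappa v-(1-\kappa)y\|^2+\frac{\kappa\gamma}K\|y\|^2\le\kappa Q+(1-\kappa)\|y\|^2\le Q,$$

which gives (iii). □

Put $Q_k:=Q(w_k,a_k,\gamma_k)$ and $\widehat Q_{k+1}:=Q(w_{k+1},a_k,\gamma_k+\mu_k/30)$. Then $Q_{k+1}=\widehat Q_{k+1}$ whenever only the default rule applies at $k+1$.

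**Lemma 4.2.** *For $k<N$,*

$$(1+t_k)P_{k+1}\le P_k+t_k\|a_k-x^*\|^2-t_kR_k^2, \tag{9}$$

$$\big(1+\tfrac54t_k\big)\widehat Q_{k+1}\le Q_k+t_kR_k^2-\frac{\gamma_k}{8K}\|s_k\|^2. \tag{10}$$

**Proof.** Drop the index $k$, and write $x^+=x_{k+1}$ and $w^+=w_{k+1}$. By (8),

$$\|x^+-x^*\|^2=(1+t)P_{k+1}-t\|a-x^*\|^2+t(1+t)R^2.$$

The left side is at most $P_k$, which proves (9).

Let $u$ attain $Q_k$. Since $\mu L<1$, the contraction principle gives a point $u^+$ with

$$(1+t)u^++\mu F(u^+)=u+ta.$$

Define

$$v=\gamma F(u)+u-a,\quad v^+=\gamma F(u^+)+u^+-a,\quad y=w-u,\quad y^+=w^+-u^+,\quad h=\mu F(u^+).$$

Then $u^+-u=-tv^+$. Monotonicity gives $(v^+-v)^T(u^+-u)\ge\|u^+-u\|^2$, and therefore

$$(1+t)\|v^+\|\le\|v\|. \tag{11}$$

By (8), we also have

$$y=(1+t)y^++(s-h),\qquad z-u^+=(z-x^+)+(1+t)y^++t(u^+-a).$$

Since $(s-h)^T(z-u^+)\ge0$ and $s^T(z-x^+)=0$, it follows that

$$(1+t)(s-h)^Ty^+\ge h^T(z-x^+)-t(s-h)^T(u^+-a).$$

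Let $B:=t(\|v^+\|+\|u^+-a\|)$. Because $h=t(v^+-u^++a)$, we have $\|h\|\le B$. Expanding $\|y\|^2$ and using Proposition 2.1(iii) gives

$$\begin{aligned}(1+t)^2\|y^+\|^2&\le\|y\|^2+5\Gamma B\|s\|+2B\|s-h\|-\|s-h\|^2\\&\le\|y\|^2+53\Gamma^2B^2-\tfrac18\|s\|^2.\end{aligned} \tag{12}$$

The second line uses $5\Gamma B\|s\|\le50\Gamma^2B^2+\frac18\|s\|^2$ and

$$2B\|s-h\|-\|s-h\|^2\le2B^2-\tfrac12\|s-h\|^2\le\tfrac52B^2-\tfrac14\|s\|^2.$$

Put $\widetilde Q:=\|v^+\|^2+(\gamma/K)\|y^+\|^2$, so that $\widetilde Q\ge Q(w^+,a,\gamma)$. Since $\gamma t\le2$ and $\|u^+-a\|\le\|y^+\|+R$, we have $\gamma B^2\le6t(\widetilde Q+R^2)$. Multiply (12) by $\gamma/K$, add the square of (11), and use $318\Gamma^2/K\le1/2$. The result is

$$\big(1+\tfrac32t\big)\widetilde Q\le Q_k+\tfrac t2R^2-\frac\gamma{8K}\|s\|^2.$$

Finally, Lemma 4.1(ii) with $\zeta=t/30$ and the Cauchy–Schwarz inequality give

$$\widehat Q_{k+1}\le(1+3\zeta)\big((1+2\zeta)\widetilde Q+\zeta R^2\big).$$

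For $t\le1/320$ we have $(1+\frac54t)(1+3\zeta)(1+2\zeta)\le\exp(17t/12)\le1+\frac32t$ and $(1+\frac54t)(1+3\zeta)\zeta\le t/2$. This proves (10). □

We first apply these estimates to the start-up.

**Proposition 4.3.** *We have $\min\{p,N\}\le C\Lambda$. If $N\ge p$, then $Q_p\le CD^2$.*

**Proof.** Since $R_k\le2D$, inequality (10) implies

$$(1+t_k)\widehat Q_{k+1}\le Q_k+4t_kD^2-\frac{\gamma_k}{8K}\|s_k\|^2. \tag{13}$$

Consider a block $k_i\le k<k_{i+1}$ with $k_{i+1}\le\min\{p,N\}$. On this block $Kl_i\le\gamma_k\le3Kl_i$, so the sum of the $t_k$ lies in $[\tau,2/K]$. Iterating (13) gives $\widehat Q_{k_{i+1}}\le Q_{k_i}/(1+\tau)+4D^2$. If $k_{i+1}<p$, Lemma 4.1(i) yields

$$\sqrt{Q_{k_{i+1}}}\le(1+\tau)^{-1/2}\sqrt{Q_{k_i}}+4D.$$

The choice $u=x_0$ gives $Q_0\le K^2D^2$. Hence $Q_{k_i}\le CD^2$ whenever $k_i<p$ and $k_i\le N$.

Summing (13) over the block now gives $l_i^2\underline\mu^2\varepsilon^2/8\le CD^2$, so $l_i\le C\Lambda$. Since $\underline\mu k_i/30\le\gamma_{k_i}\le2Kl_i$, we obtain $k_{i+1}\le C\Lambda$.

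Let $k_j$ be the last block endpoint not exceeding $\min\{p,N\}$. If $k_j=p$, the first assertion follows. Otherwise $\min\{p,N\}<k_{j+1}\le2k_j+1$, and it follows again.

If $N\ge p$, then (13) on the last, possibly shorter, block gives $\widehat Q_p\le CD^2$. The reset at $p$ moves the anchor by at most $2D$. It also replaces a value $\gamma\ge\underline\mu p/30$ by $Kp$, which increases $\gamma$ by at most a constant factor. Lemma 4.1 gives $Q_p\le CD^2$. □

A *phase* runs from one reset to the next, or to the end of the run. The next result shows that the progress made within a phase pays for the following change of anchor.

**Proposition 4.4.** *There are constants $C_1\ge1$ and $c_1>0$ for which $\mathcal E_k:=P_k+Q_k/C_1$ has the following property. Let $k'$ be a reset, and put $A=\|a_{k'}-x^*\|^2$. Let $l\ge0$ and $k''=k'+l\le N$, with no reset strictly between $k'$ and $k''$. Then*

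$$\mathcal E_{k''}\le W\mathcal E_{k'}+(1-W)A-c_1l^2\varepsilon^2,\qquad W:=\prod_{k=k'}^{k''-1}(1+t_k)^{-1}. \tag{14}$$

*Moreover, $W\ge1/2$ if $l\le p$.*

**Proof.** The last assertion follows from $t_k\le2/(Kp)$. For (14) we may assume $l\ge1$. Write $a=a_{k'}$ and

$$W_k=\prod_{i=k}^{k''-1}(1+t_i)^{-1},\qquad \widetilde W_k=\prod_{i=k}^{k''-1}\big(1+\tfrac54t_i\big)^{-1},$$

$$S=\sum_{k=k'}^{k''-1}W_kt_kR_k^2,\qquad G=\sum_{k=k'}^{k''-1}\widetilde W_k\frac{\gamma_k}{8K}\|s_k\|^2.$$

Iterating Lemma 4.2 and using $\widetilde W_k\le W_k$ gives

$$P_{k''}\le WP_{k'}+(1-W)A-S,\qquad \widehat Q_{k''}\le\widetilde W_{k'}Q_{k'}+S-G. \tag{15}$$

It therefore suffices to prove

$$G\ge cl^2\varepsilon^2\qquad\text{and}\qquad Q_{k''}\le WQ_{k'}+C_1S-G/2. \tag{16}$$

Let $J$ be the largest integer in $[1,l]$ with $\gamma_{k''-J}\ge KJ$. Then $J\ge\min\{l,p\}$. If $J<l$, then

$$\underline\mu(l-J-1)/30\le\gamma_{k''-J-1}<K(J+1). \tag{17}$$

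Hence $J\ge cl$ in all cases. On the window $I:=\{k''-J,\dots,k''-1\}$ we have $t_k\le2/(KJ)$, and so $W_k\ge\widetilde W_k\ge1/2$. With $V:=\sum_{k\in I}\|s_k\|^2$, this gives

$$G\ge JV/16\ge J^2\underline\mu^2\varepsilon^2/16, \tag{18}$$

which is the first inequality in (16). For the second we distinguish two cases.

*Case 1: $k''$ is not a reset.* Then $Q_{k''}=\widehat Q_{k''}$, and (15) gives the inequality for any $C_1\ge1$.

*Case 2: $k''$ is a reset.* Now $l\ge J\ge p$. On $I$ we have $\gamma_k\le3KJ$. This follows from (17) if $J<l$, and from $\gamma_{k'}=Kp$ if $J=l$. Thus $t_k\ge\tau/J$ on $I$. With $U:=\sum_{k\in I}R_k^2$, we get

$$S\ge\frac{\tau U}{2J},\qquad W\ge\Big(1+\frac\tau5\Big)\widetilde W_{k'}. \tag{19}$$

Let $\bar R=\max_{k\in I}R_k$. For consecutive indices in $I$, (8) gives $|R_k-R_{k-1}|\le\|s_k\|+t_kR_k$. The maximum of $R_k^2$ on $I$ is at most its mean plus its total variation. By the Cauchy–Schwarz inequality, (18) and (19),

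$$\bar R^2\le\frac UJ+2\sqrt U\Big(\sqrt V+\frac{2\sqrt U}{KJ}\Big)\le\frac{2U}J+2\sqrt{UV}\le C\big(S+\sqrt{SG}\big).$$

By Lemma 3.1 and $J\ge p$, the new anchor is $x_{i+1}$ for some $i\in I$. Its distance from $a$ is $(1+t_i)R_i\le2\bar R$. We also have $\|w_{k''}-a\|\le\bar R$, and the reset decreases $\gamma$. Lemma 4.1(iii), followed by Lemma 4.1(i), gives

$$\sqrt{Q_{k''}}\le\sqrt{\widehat Q_{k''}}+3\bar R.$$

Using (15), (19) and Young's inequality, we conclude that

$$\begin{aligned}Q_{k''}&\le(1+\tau/5)\widehat Q_{k''}+9(1+5/\tau)\bar R^2\\&\le WQ_{k'}+CS+C\sqrt{SG}-G\\&\le WQ_{k'}+C_1S-G/2.\qquad\square\end{aligned}$$

A new anchor may date from the very beginning of a phase, so it need not reflect the progress made in that phase. The following induction shows that this lag does not accumulate.

**Proposition 4.5.** *$N\le4p+C\Lambda^2/p$.*

**Proof.** Assume $N\ge p$, and put

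$$\beta=c_1\varepsilon^2/5,\qquad Z_0=\max\{\mathcal E_p,D^2\},\qquad Z(k)=Z_0-\beta p(k-p).$$

By Proposition 4.3, $Z_0\le CD^2$. We claim that every reset $k'\le N$ satisfies

$$\mathcal E_{k'}\le Z(k'),\qquad \|a_{k'}-x^*\|^2\le Z(k')+4\beta p^2. \tag{20}$$

This holds for $k'=p$. If it holds at a reset $k'$, then (14) gives, throughout the phase and at its endpoint,

$$\mathcal E_{k'+l}\le Z(k')+4\beta p^2-\beta(4p^2W+5l^2). \tag{21}$$

We have $4p^2W+5l^2\ge p(p+l)$. For $l\le p$ this follows from $W\ge1/2$, and for $l>p$ it is immediate. Therefore

$$\mathcal E_{k'+l}\le Z(k'+l)+3\beta p^2. \tag{22}$$

Suppose the next reset is $k'+T\le N$. Since $T\ge p$, inequality (21) gives

$$\mathcal E_{k'+T}\le Z(k')-\beta T^2\le Z(k'+T).$$

The new anchor is $x_{k'+l+1}$ for some $l$ with $T-p\le l<T$. By Proposition 2.1(iii) and (22),

$$\|x_{k'+l+1}-x^*\|^2\le\mathcal E_{k'+l}\le Z(k'+T)+4\beta p^2.$$

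This proves (20) by induction.

Consequently, $0\le\mathcal E_k\le Z(k)+3\beta p^2$ for every integer $k$ with $p\le k\le N$. Rearranging gives $k\le4p+Z_0/(\beta p)$. □

### 4.2. Convergence analysis

**Theorem 4.6.** *Assume (A1)–(A3) and $e_->0$. With $\varepsilon=0$, `MPA` either stops at a solution or generates sequences $\{x_k\}$ and $\{w_k\}$ that converge to the same solution.*

**Proof.** Suppose the algorithm does not stop. Proposition 4.5 holds for every positive tolerance, so Proposition 2.1(iv) gives $\inf_k\|F(x_k)\|=0$. Hence there are infinitely many resets, and the residuals of the successive anchors tend to zero. These anchors are bounded, so a subsequence of them converges to a solution $\bar x$.

For a reset $k'$, put $M_{k'}=\max\{\|w_{k'}-\bar x\|,\|a_{k'}-\bar x\|\}$. All points $x_{k+1}$ and $w_{k+1}$ produced in that phase lie within distance $M_{k'}$ of $\bar x$. Thus $M_{k'}$ is nonincreasing along the resets and has a limit $M$.

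Let $k''$ be the reset after $k'$. By (7), within the phase,

$$\|w_{k+1}-\bar x\|\le\|x_{k+1}-\bar x\|+t_kM_{k'}\le\|w_k-\bar x\|+t_kM_{k'}.$$

The anchor $a_{k''}$ is one of the last $p$ iterates, and $t_k\le2/(Kp)$. Summing from the step that produced $a_{k''}$ gives

$$M_{k''}\le\|a_{k''}-\bar x\|+(2/K)M_{k'}.$$

Along the chosen subsequence this yields $M\le2M/K$. Hence $M=0$. □

### 4.3. Complexity results

**Theorem 4.7.** *Assume (A1)–(A3) and $e_->0$. For all $m\ge2$, all $\varepsilon>0$ and all directions satisfying (2), `MPA` has*

$$N\le C\Big(\Lambda+\frac{\Lambda^2}m\Big),$$

*where $C$ depends only on $\Gamma$, $e_-$, $r$ and $\sigma D$. It uses at most $\big(3+\log_{1/r}(1/(2\underline\mu))\big)(N+1)$ evaluations of $F$.*

**Proof.** If $N\le p$, apply Proposition 4.3. Otherwise that proposition gives $p\le C\Lambda$, and the bound follows from Proposition 4.5 and $p\ge m/2$.

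Each iteration evaluates $F$ at $x_k$, at $w_k$ and at the trial points. Proposition 2.1(i) gives $\alpha_k\ge2\underline\mu$, so there are at most $1+\log_{1/r}(1/(2\underline\mu))$ trial points. □

For the lower bound we use a slow rotation with a slight inward drift. The drift is just strong enough to make the residual decrease at every iteration, whatever the weights. The deletion rule then always removes the oldest point.

**Theorem 4.8.** *Assume (A3), and put $H:=40\Gamma^2/\chi^5$. Let $m\ge2$ and*

$$\Lambda\ge\max\{6H,\ 3/L,\ 9\sigma\Gamma^2D\}.$$

*There are a linear mapping $F:\mathbb R^2\to\mathbb R^2$ and a point $x_0$, satisfying (A1) and (A2), for which every admissible method has*

$$N\ge\frac1{36H^2}\Big(\Lambda+\frac{\Lambda^2}m\Big).$$

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, and put $\rho=3/\Lambda$. Then $\rho\le L$, $2H\rho\le1$ and $\sigma\Gamma^2\rho D\le1/3$.

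*Case 1: $Hm\rho\le1$.* Let

$$E:=13\Gamma^2m\rho/\chi^3\le\chi/2,\qquad \nu:=2\rho E/\chi\le\rho.$$

Choose $\omega\in\mathbb C$ with $|\omega|=\rho$ and $\operatorname{Re}\omega=\nu$, and take $F(x)=\omega x$ and $x_0=D$. This mapping is monotone and $\rho$-Lipschitz, and its zero is $0$.

Define $\xi_k\in\mathbb C$ by $x_{k+1}=(1-\omega\xi_k)x_k$, and put $\bar\theta=1/(1-e_+)$. We prove by induction that there are real numbers $\theta_k$ with

$$\theta_k\in[\chi\bar\theta,\bar\theta]\subseteq[\chi,1/\chi],\qquad |\xi_k-\theta_k|\le E,\qquad 1-Hm\rho^2\le\frac{|x_{k+1}|}{|x_k|}<1. \tag{23}$$

Suppose that (23) holds for all indices below $k$. The residual norms have decreased strictly, so $X^k$ consists of the last $\min\{m,k+1\}$ iterates. Hence

$$w_k=x_k-\omega\sum_ib_i\xi_ix_i,\qquad \xi_k=\sum_ib_i\xi_i\frac{x_i}{x_k}+\mu_k\frac{z_k}{x_k}, \tag{24}$$

where $\max\{0,k-m+1\}\le i<k$ and the $b_i$ satisfy (6). For these indices $|\xi_i|\le2/\chi$, and so

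$$\Big|\frac{x_i}{x_k}-1\Big|\le\Big(1-\frac{2\rho}\chi\Big)^{-m}-1\le\frac{4m\rho}\chi\le1.$$

Together with $|z_k-w_k|\le\Gamma\rho|w_k|$, this gives

$$\Big|\frac{w_k}{x_k}-1\Big|\le\frac{4\rho}\chi\le\frac14,\qquad \Big|\frac{z_k}{x_k}-1\Big|\le\frac{6\Gamma\rho}\chi\le\frac14. \tag{25}$$

Apply Proposition 2.1 with the Lipschitz constant $\rho$. Since $|w_k|\le2D$, we get $\alpha_k=1$ and $|\mu_k-1|\le3\Gamma^2\rho$. Thus $|\mu_kz_k/x_k-1|\le10\Gamma^2\rho/\chi$.

Set $\theta_k:=1+\sum_ib_i\theta_i$. By (6),

$$\chi\bar\theta=1-e_-\bar\theta\le\theta_k\le1+e_+\bar\theta=\bar\theta.$$

By (24) and $\sum_i|b_i|\le1-\chi$,

$$|\xi_k-\theta_k|\le(1-\chi)E+\frac{8m\rho}{\chi^2}+\frac{10\Gamma^2\rho}\chi\le E,$$

where we used $8m+10\Gamma^2\le13\Gamma^2m$. Finally,

$$|1-\omega\xi_k|\le1-\nu\theta_k+\tfrac12\rho^2\theta_k^2+\rho E<1-\nu\chi+2\rho E=1,$$

$$|1-\omega\xi_k|\ge1-\nu/\chi-\rho E\ge1-3\rho E/\chi^2\ge1-Hm\rho^2.$$

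This completes the induction.

For $k\le1/(2Hm\rho^2)$, inequality (23) gives $|x_k|\ge D/2$. By (25), the residual norms at $x_k$, $w_k$ and $z_k$ are then at least $3\rho D/8>\varepsilon$. Therefore

$$N\ge\frac1{2Hm\rho^2}\ge\frac1{2\rho}.$$

*Case 2: $Hm\rho>1$.* Put $m'=\lfloor1/(H\rho)\rfloor$, so that $2\le m'<m$, and use the mapping of Case 1 for $m'$. For $k\le m'-1$, the matrix $X^k$ is the same in dimensions $m$ and $m'$, because nothing has been deleted. The induction applies to these indices, and hence

$$N\ge\min\Big\{m',\frac1{2Hm'\rho^2}\Big\}\ge\frac1{2H\rho}\ge\frac1{2H^2m\rho^2}.$$

In both cases $N\ge(2H^2)^{-1}\max\{\rho^{-1},(m\rho^2)^{-1}\}$. Substituting $\rho=3/\Lambda$ finishes the proof. □

We can now compare deletion rules while keeping everything else fixed.

**Corollary 4.9.** *Fix $\Gamma,\sigma,r,D,L,e_+,e_-$ satisfying (A3), $e_->0$ and $e_++e_-<1$, and let $\Lambda$ be as in Theorem 4.8. Over all problems satisfying (A1) and (A2), the best worst-case value of $N$ under (2)–(6) is as follows, with constants independent of $m$ and $\varepsilon$.*

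| Point deleted from a full subspace | Best worst-case $N$ |
|---|---|
| the `LP` point | $\Theta(\Lambda+\Lambda^2/m)$ |
| the oldest point | $\Theta(\Lambda+\Lambda^2/m)$ |
| the newest point, with $m=2$ | $\mathcal O(\Lambda)$ |

**Proof.** The first row combines Theorems 4.7 and 4.8.

For the second row, the lower bound has the same proof. For the upper bound, replace (R2) by a reset to $a_k=x_k$ and $\gamma_k=Kp$ at every positive multiple of $p$. This anchor survives $p$ insertions, so both assertions of Lemma 3.1 remain true. Section 4.1 uses nothing else about the choice of anchor in (R2).

In the third row $X^k=(x_0,x_k)$ for $k\ge1$. Use (7) with (R0) alone, which gives a Halpern-type iteration as in [8,9]. Its single weight lies in $[-2/K,0]$. The run is one phase, with $p=1$ and $k'=0$, so the proof of Proposition 4.4 gives

$$0\le\mathcal E_l\le\max\{\mathcal E_0,D^2\}-c_1l^2\varepsilon^2$$

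for every integer $l\le N$. Since $\mathcal E_0\le CD^2$, we obtain $N\le C\Lambda$. □

**Remark 4.10.** In [1] the new point takes the position of the deleted one. While the residual norms decrease, the storage is therefore cyclic. All differences of adjacent columns are then chronological, except at most one, which equals minus the sum of all $m-1$ chronological differences. In this situation (6) holds with

$$e_+=e_{\max},\qquad e_-=(m-1)e_{\max}\max_j\lambda_j.$$

The proof of Theorem 4.8 uses (6) only in this situation. It thus covers the storage order of [1] whenever these two numbers sum to less than one. This includes the values $m=10$ and $e_{\max}=10^{-4}$ used there. The theorem assumes a fixed initial trial step, so it does not cover the adaptive update of that step in `SILSA`.

## 5. Conclusion

For admissible methods that allow negative weights, a subspace of dimension $m$ improves the worst-case order $\Lambda^2$ by a factor of order exactly $\min\{m,\Lambda\}$. The gain is attained by stepping back toward the most promising point. Discarding the least promising point gives the same order as discarding the oldest one, and it costs a factor of order $1+\Lambda/m$ compared with the bound obtained by keeping $x_0$.

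The constants in our proofs are large, and we make no claim about practical performance. We have not determined the exact complexity for $e_-=0$, where only the lower bound is proved, for $e_++e_-\ge1$, or for a varying initial trial step.
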